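# A Short Proof of the Convergence Rate of a Nash Equilibrium Seeking Algorithm in Potential Games with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the algorithm of Huang and Hu for smooth convex potential games with feedback delays. Their main theorem asserts a rate of $O(1/k^{1-\alpha})$ for delays of order $k^\alpha$, $0\le\alpha<1$, and sufficiently small step sizes of order $k^\beta$, $0\le\beta\le1$. We derive this rate from one elementary inequality, obtained by linearizing the potential at the output point instead of the query point. The proof needs no analysis of acceleration and no smallness condition on the step sizes. It covers every pair of exponents except $\alpha=\beta=0$, which the original proof does not cover either. A separate two-player example shows that the assertion is false for that pair, and that the rate $O(\log k/k)$ given there by our proof is optimal.

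## I. INTRODUCTION

In a potential game, the change in a player's cost under a unilateral deviation equals the change in one function shared by all players [1]. Every minimizer of this potential is a Nash equilibrium (NE). When the potential is convex, the players can therefore seek an NE by running a first-order method, each on its own block of coordinates.

Delays complicate this approach, because the partial gradients used in one iteration come from different past action profiles. Huang and Hu [2] adapted the accelerated method AGD+ of [3] to this setting and obtained convergence rates under unbounded delays. Their proof first establishes acceleration and then estimates how much of it the delays destroy. However, the rate under delays is never better than $O(1/k)$. This raises two questions. Can the rate be proved without establishing acceleration? Does it hold on the whole stated range of parameters?

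*Related Work:* The only earlier proof of [2, Thm. 2] known to us is the original one. It uses the approximate duality gap technique [4] and imports a decomposition of the gap increments from [3, Lemma 3.2]. One part of each increment is removed by balancing the smoothness of the potential against the strong convexity of the regularizer, which requires small step sizes. The other part is expanded into differences of consecutive gradients and bounded through a double sum.

The work closest to our argument is that of Aviv et al. [5, Thm. 1]. They observed that running averages move slowly, so that stale gradients at these averages remain accurate, and we borrow this idea. Their theorem concerns a different scheme, in which the query and output points coincide and all coordinates share one delay. It also leaves a regret term to be bounded separately.

Our other tools are known as well. The Lyapunov function is that of accelerated mirror descent [6], and Wilson et al. [7, Prop. 4] showed that convexity alone makes such a function nonincreasing under an implicit discretization. Inequality (7) below is the basic step of Cutkosky's anytime online-to-batch conversion [8, Thm. 1]; see also [9]. Inequality (8) is the step behind the be-the-leader lemma [10]. Wang et al. [11] combine averaging with such regret inequalities to analyze many methods without delays. Gürbüzbalaban et al. [12] study how delays damage momentum methods on unconstrained problems. None of these results is assumed in our proofs.

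*Our Contributions:* First, we compare the delayed gradients directly with the gradient at the output point, which the algorithm never queries. Momentum and delay then produce a single error, and we bound it by noting that the two points involved lie in one small copy of the strategy space. This removes the duality gap, the imported lemma, the use of strong convexity, the step size condition and the double sum. The entire proof is Lemma 1 and Appendix A. The same lemma gives the rates of [2] for linear and superlinear delays.

Second, we settle the case $\alpha=\beta=0$. The statement of [2, Thm. 2] includes it, although the proof there assumes $\beta>0$. We show that the statement fails in this case, so our proof covers every pair $(\alpha,\beta)$ for which it is true. The counterexample plays no part in the convergence proof.

*Basic Notations:* We write $\langle\cdot,\cdot\rangle$ for the dot product, $\|\cdot\|$ for an arbitrary norm on the joint action space, and $\|\cdot\|_*$ for its dual. The vector $(v^i;x^{-i})$ is $x$ with its $i$-th block replaced by $v^i$. For a sequence $(c_k)$, we put $\Delta c_k:=c_k-c_{k-1}$. Finally, $r_+:=\max\{r,0\}$.

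## II. PRELIMINARIES

### A. Problem setup

Each player $i\in\mathcal N:=\{1,\dots,N\}$ chooses an action $x^i\in\mathcal X_i\subseteq\mathbb R^{n_i}$ and pays the cost $J_i(x^i;x^{-i})$. Let $\mathcal X:=\prod_i\mathcal X_i$, and let $D_{\mathcal X}$ be its diameter. The assumptions are those of [2, Thm. 2].

**Assumption 1.** Every $\mathcal X_i$ is nonempty, compact and convex, and every $J_i$ is continuously differentiable.

**Assumption 2.** The game has a potential $\Phi$, so that $\nabla_iJ_i=\nabla_i\Phi$ for all $i$. Moreover, $\Phi$ is convex and $\|\nabla\Phi(x)-\nabla\Phi(x')\|_*\le L\|x-x'\|$ on $\mathcal X$.

Throughout, $x_*$ is any minimizer of $\Phi$ on $\mathcal X$.

### B. Mirror map and its properties

Player $i$ has a differentiable, $\mu_i$-strongly convex regularizer $\psi_i$. Put $\mu_*:=\min_i\mu_i$, $\psi(x):=\sum_i\psi_i(x^i)$, and

$$D_\psi(x,x'):=\psi(x)-\psi(x')-\langle\nabla\psi(x'),x-x'\rangle .$$

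Let $\psi^*(z):=\max_{x\in\mathcal X}\{\langle z,x\rangle-\psi(x)\}$. The mirror map $\nabla\psi^*(z)$ is the maximizer, which the players compute blockwise. We need only the defining property

$$\psi^*(z)\ge\langle z,x\rangle-\psi(x)\quad\text{for }x\in\mathcal X,\qquad\text{with equality at }x=\nabla\psi^*(z).\tag{1}$$

## III. NASH EQUILIBRIUM SEEKING WITH FEEDBACK DELAYS

### A. The delay model and the algorithm

When the profile $x_t$ is played at iteration $t$, player $i$ receives $\nabla_i\Phi(x_t)$ after a delay $d^i_t\ge0$.

**Assumption 3.** There are $D>0$ and $\alpha\ge0$ such that $d^i_t\le Dt^\alpha$ for all $i$ and $t$.

The gradient at $x_1$ is known from the start, and each player uses the newest gradient it holds. At iteration $k$, that gradient has the timestamp

$$s^i(k):=\max\big(\{1\}\cup\{t:t+d^i_t\le k\}\big)\le k .$$

Since message $s^i(k)+1$ has not arrived,

$$k<s+1+D(s+1)^\alpha\qquad\text{for }s=s^i(k).\tag{2}$$

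Take step sizes $a_k>0$, and set $A_k:=\sum_{t=1}^ka_t$ and $A_0:=0$. Start from $y_0=v_0=x_0\in\mathcal X$ and $z_0=\nabla\psi(x_0)$. In stacked form, [2, Algorithm 2] is, for $k\ge1$,

$$\begin{aligned}
x_k&=\frac{A_{k-1}y_{k-1}+a_kv_{k-1}}{A_k},&\qquad z_k&=z_{k-1}-a_k\hat g_k,\\
v_k&=\nabla\psi^*(z_k),& y_k&=\frac{A_{k-1}y_{k-1}+a_kv_k}{A_k},
\end{aligned}\tag{3}$$

where $\hat g_k:=[\nabla_i\Phi(x_{s^i(k)})]_{i\in\mathcal N}$. The value of $y_0$ is immaterial because $A_0=0$. The players play $x_k$ and output $y_k$.

### B. Convergence rates under delays

For $x\in\mathcal X$, define

$$V_k(x):=A_k\big(\Phi(y_k)-\Phi(x)\big)+\psi^*(z_k)-\langle z_k,x\rangle+\psi(x).\tag{4}$$

By (1) and $\nabla\psi^*(z_0)=x_0$,

$$A_k\big(\Phi(y_k)-\Phi(x)\big)\le V_k(x),\qquad V_0(x)=D_\psi(x,x_0).\tag{5}$$

**Lemma 1.** Under Assumptions 1 and 2, for arbitrary positive step sizes, arbitrary delays, $x\in\mathcal X$ and $k\ge1$,

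$$\Delta V_k(x)\le LD_{\mathcal X}^2\,\frac{a_k}{A_k}\sum_{i\in\mathcal N}\big(A_k-A_{s^i(k)-1}\big).\tag{6}$$

*Proof.* Convexity of $\Phi$ at $y_k$ and the identity $A_ky_k-A_{k-1}y_{k-1}=a_kv_k$ give

$$A_{k-1}\big(\Phi(y_k)-\Phi(y_{k-1})\big)+a_k\big(\Phi(y_k)-\Phi(x)\big)\le a_k\langle\nabla\Phi(y_k),v_k-x\rangle.\tag{7}$$

Applying (1) at the point $v_k$ gives

$$\psi^*(z_k)-\psi^*(z_{k-1})-\langle z_k-z_{k-1},x\rangle\le-a_k\langle\hat g_k,v_k-x\rangle.\tag{8}$$

The left sides add up to $\Delta V_k(x)$. Splitting the right sides into blocks, we obtain

$$\Delta V_k(x)\le a_k\sum_i\big\langle\nabla\Phi(y_k)-\nabla\Phi(x_{s^i(k)}),\,(v_k^i;x^{-i})-x\big\rangle\le a_kLD_{\mathcal X}\sum_i\|y_k-x_{s^i(k)}\|.$$

Now let $1\le s\le k$ and $\theta:=A_{s-1}/A_k$. By (3), both $x_s$ and $y_k$ are convex combinations of points of $\mathcal X$ in which $y_{s-1}$ has weight at least $\theta$. Hence both lie in $\theta y_{s-1}+(1-\theta)\mathcal X$, and $\|y_k-x_s\|\le(1-\theta)D_{\mathcal X}$. This proves (6). ∎

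Summing (6) gives the main result.

**Theorem 1.** Suppose that Assumptions 1–3 hold with $0\le\alpha<1$. Let $a_k=a_0k^\beta$ for any $a_0>0$ and $\beta\ge0$, and put $C:=(\beta+1)(D+2)NLD_{\mathcal X}^2$. Then, for all $k\ge1$,

$$\Phi(y_k)-\Phi(x_*)\le\frac{\beta+1}{k^{\beta+1}}\Big(\frac{D_\psi(x_*,x_0)}{a_0}+C\sum_{t=1}^kt^{\alpha+\beta-1}\Big).\tag{9}$$

In particular,

$$\Phi(y_k)-\Phi(x_*)=\begin{cases}O(1/k^{1-\alpha})&\text{if }(\alpha,\beta)\ne(0,0),\\ O(\log k/k)&\text{if }\alpha=\beta=0.\end{cases}$$

*Proof.* See Appendix A. ∎

The conditions $\beta\le1$ and $a_k^2/A_k\le\mu_*/L$ of [2, Thm. 2] are not needed. Lemma 1 also recovers [2, Cors. 1 and 2].

**Corollary 1.** Suppose that Assumptions 1–3 hold.

(i) If $\alpha=1$ and $a_k=a_0/k$, then $\Phi(y_k)-\Phi(x_*)=O(\log\log k/\log k)$.

(ii) If $\alpha>1$ and $a_k=a_0/((k+1)\log(k+1))$, then $\Phi(y_k)-\Phi(x_*)=O(\log\log\log k/\log\log k)$.

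*Proof.* See Appendix B. ∎

## IV. CASE STUDY: BOUNDED DELAYS AND CONSTANT STEP SIZES

### A. A two-player game

Player 1 chooses $\xi\in[-B,B]$, and player 2 chooses $(p,q)$ in the closed unit disc. Both have the cost

$$\Phi(\xi,p,q)=\frac\lambda2(\xi-\rho p)^2+h(1-q),\qquad\lambda:=\frac34,\quad0<\rho\le\frac12.\tag{10}$$

Here $h:\mathbb R\to\mathbb R$ is convex and nondecreasing, $h(0)=0$, and $h'$ is $1$-Lipschitz. The minimum value is $0$, attained at $x_*=(0,0,1)$.

We use the Euclidean norm, $\psi=\frac12\|\cdot\|^2$ and $a_k=1$. The mirror map is then the projection onto $\mathcal X$. Since $\lambda(1+\rho^2)\le1$, Assumptions 1 and 2 hold with $L=\mu_*=1$. The condition $a_k^2/A_k\le\mu_*/L$ of [2] also holds.

### B. Necessity of the logarithm

**Theorem 2.** Let $(\omega_k)$ be any positive sequence tending to $0$. There exist a game of the form (10), an initial point, and delays $d_t^i\in\{0,1,2,3\}$ for which (3) with $a_k=1$ satisfies

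$$\Phi(y_k)-\Phi(x_*)\ge\omega_k\frac{\log k}{k}\qquad\text{for infinitely many }k.$$

*Proof.* See Appendix C. ∎

Taking $\omega_k=1/\sqrt{\log(k+1)}$ gives one fixed instance that meets every hypothesis of [2, Thm. 2] with $\alpha=\beta=0$ and whose error is not $O(1/k)$.

In the construction, the delays of player 1 sustain an oscillation of $\xi-\rho p$. The delays of player 2 sample this oscillation with a bias of order $1/k$. The bias accumulates to order $\log k$ in the dual variable and pulls player 2 along the circle, away from the minimizer.

## V. CONCLUSIONS

The convergence rates of the Huang–Hu algorithm under delays follow from convexity and the slow motion of averages on a bounded set. They hold for every scale $a_0$ of the step sizes, so the players need not know $L$ or $\mu_*$. Under bounded delays, every $\beta>0$ gives the rate $O(1/k)$, whereas constant step sizes can lose a logarithmic factor. Since our argument does not use acceleration, it does not yield the separate $O(1/k^2)$ rate for instantaneous feedback [2, Thm. 1], [3].

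## APPENDIX

### A. Proof of Theorem 1

Let $s=s^i(k)$. Then $k-s+1\le(D+2)k^\alpha$: this is trivial if $s=k$, and it follows from (2) if $s+1\le k$. The step sizes are nondecreasing, so $A_k-A_{s-1}\le(D+2)k^\alpha a_k$. Also, $A_k\ge\int_0^ka_0r^\beta\,dr=ka_k/(\beta+1)$. Lemma 1 therefore gives

$$\Delta V_k(x)\le Ca_0k^{\alpha+\beta-1}\qquad\text{for all }x\in\mathcal X.\tag{11}$$

Sum (11) at $x=x_*$, apply (5), and divide by $A_k$ to obtain (9). The sum in (9) is $O(k^{\alpha+\beta})$ if $\alpha+\beta>0$, and at most $1+\log k$ otherwise. ∎

### B. Proof of Corollary 1

For $\alpha\ge1$ and $s=s^i(k)$, inequality (2) gives $k<(D+1)(s+1)^\alpha$. Comparison with an integral yields, in cases (i) and (ii) respectively,

$$A_k-A_s\le a_0\log\frac ks\le a_0\log(2D+2),$$

$$A_k-A_s\le a_0\log\frac{\log(k+1)}{\log(s+1)}\le a_0\log\big(\alpha+\log_2(D+2)\big).$$

As $a_s\le a_1$, the sum in (6) is bounded, and so $\Delta V_k(x_*)\le Ma_k/A_k$ for a constant $M$. Since $\sum_{t\le k}a_t/A_t\le1+\log(A_k/A_1)$, we get $\Phi(y_k)-\Phi(x_*)=O(\log A_k/A_k)$ from (5). Finally, $A_k\sim a_0\log k$ in case (i), and $A_k\sim a_0\log\log k$ in case (ii). ∎

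### C. Proof of Theorem 2

In the game (10), write $z_k=(\zeta_k,P_k,Q_k)$ and start from $x_0=z_0=(\zeta_0,0,0)$. Since $h'\ge0$, the sequence $(Q_k)$ is nonnegative and nondecreasing. We first construct delays that make $P_k$ grow.

**Lemma C.1.** For every $h$ as in Section IV-A, there exist $B$, $\rho$, $\zeta_0$, a constant $c>0$, and delays in $\{0,1,2,3\}$ such that $P_k\ge c\log k$ for all large $k$.

*Proof.* We run the iteration with player 1 unconstrained, so that $v_k^1=\zeta_k$. The sequence $(\zeta_k)$ will turn out to be bounded, and any $B\ge\sup_k|\zeta_k|$ then gives the same iterates.

The first coordinate of the projection onto the disc is

$$\pi(P,Q):=\frac{P}{\max\{1,\sqrt{P^2+Q^2}\}}.$$

This function is $1$-Lipschitz, and $|\pi|\le1$. Put

$$\pi_k:=\pi(P_k,Q_k),\qquad b_k:=\zeta_k-\rho\pi_k,\qquad w_k:=\sum_{t=1}^kb_t,\qquad u_k:=\frac{w_{k-1}+b_{k-1}}k .$$

By (3), $u_k$ is the value of $\xi-\rho p$ at $x_k$. Hence

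$$\Delta\zeta_k=-\lambda u_{s^1(k)},\qquad\Delta P_k=\lambda\rho\,u_{s^2(k)}.$$

We track the energy of the oscillation and the accumulated bias,

$$E_k:=\zeta_k^2+\frac{\lambda w_k^2}k,\qquad Z_k:=P_k+\rho\zeta_k .$$

*Step 1: The delays.* Let $K_0\ge10$ be an integer, to be fixed in Step 5. Call $(K,2K]$ a block when $K\in\{K_0,2K_0,4K_0,\dots\}$.

- For player 1, let $s^1(k)=k$ if $k\le K_0$. On the block $(K,2K]$, let $s^1(k)=k-\tau$, where $\tau=1$ if $E_K\ge1$ and $\tau=2$ otherwise.
- For player 2, let $s^2(k)$ be the largest maximizer of $u_t$ over $\max\{1,k-3\}\le t\le k$.

Step 5 will ensure $E_{K_0}\ge1$, so both timestamp sequences are nondecreasing. They are therefore produced by the delays $d^i_t:=\min\{k:s^i(k)\ge t\}-t\in\{0,1,2,3\}$. Moreover,

$$\Delta Z_k=\lambda\rho\,(u_{s^2(k)}-u_{s^1(k)})\ge0 .$$

In Steps 2–4 we fix a block, put $\eta:=\rho+K^{-1/2}$, and assume that

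$$E_K\in[\tfrac12,2],\qquad E_t\le4\quad\text{for }K-5\le t\le K.\tag{12}$$

We show that, if $\eta$ is below an absolute constant, then (12) also holds with $2K$ in place of $K$, $E_t\le4$ throughout the block, and $Z_{2K}-Z_K\ge\rho/64$. All constants in $O(\cdot)$ in this proof are absolute.

*Step 2: One-step estimates.* We use induction within the block. Let $m\in(K,2K]$, and suppose that $E_t\le4$ for $K-5\le t<m$. For these $t$ we have $|\zeta_t|\le2$ and $w_t=O(\sqrt K)$. Hence $u_t=O(K^{-1/2})$ for $K-4\le t\le m$, and $\Delta\zeta_t=O(K^{-1/2})$ for $K-2\le t\le m$.

Let $K<k\le m$. Then $\zeta_k=O(1)$, $w_k=O(\sqrt K)$, and $b_t=\zeta_k+O(\eta)$ for $k-4\le t\le k$. Writing $\simeq$ for equality up to $O(\eta/K)$, we obtain

$$u_{k-j}\simeq\frac{w_k-j\zeta_k}k\quad(0\le j\le3),\qquad\Delta\zeta_k\simeq-\lambda\,\frac{w_k-\tau\zeta_k}k.\tag{13}$$

Both lags $\tau\pm1$ are available to player 2, so (13) gives

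$$\lambda\rho\Big(\frac{|\zeta_k|}k-O(\eta/K)\Big)\le\Delta Z_k=O(1/K).\tag{14}$$

It also gives

$$\begin{aligned}
\Delta(\zeta_k^2)&=2\zeta_k\Delta\zeta_k-(\Delta\zeta_k)^2\simeq-\frac{2\lambda\zeta_kw_k}k+\frac{2\lambda\tau\zeta_k^2}k-\frac{\lambda^2w_k^2}{k^2},\\
\Delta\Big(\frac{w_k^2}k\Big)&=\frac{2w_kb_k-b_k^2}k-\frac{w_{k-1}^2}{k(k-1)}\simeq\frac{2w_k(\zeta_k-\rho\pi_k)}k-\frac{\zeta_k^2}k-\frac{w_k^2}{k^2},\\
\Delta\Big(\frac{\zeta_kw_k}k\Big)&=\zeta_k\,\Delta\Big(\frac{w_k}k\Big)+\frac{w_{k-1}}{k-1}\,\Delta\zeta_k\simeq\frac{\zeta_k^2}k-\frac{\lambda w_k^2}{k^2}.
\end{aligned}$$

Since $-\lambda w_k/k=\Delta\zeta_k+O(1/K)$, the first two lines combine to

$$\Delta E_k\simeq2\rho\pi_k\Delta\zeta_k+\lambda(2\tau-1)\frac{\zeta_k^2}k-(\lambda+1)\frac{\lambda w_k^2}{k^2}.\tag{15}$$

The third line is a discrete form of the classical virial identity. We sum it and use $\zeta_tw_t/t=O(\eta)$ at both ends. With sums taken over $K<t\le k$, this gives

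$$\sum\frac{\zeta_t^2}t=\frac12\sum\frac{E_t}t+O(\eta),\qquad\sum\frac{\lambda w_t^2}{t^2}=\frac12\sum\frac{E_t}t+O(\eta).\tag{16}$$

*Step 3: The coupling term.* We claim that $\sum\pi_t\Delta\zeta_t=O(1)$ over the same range. Put

$$f_t(r):=\pi(Z_t-\rho r,Q_t),\qquad G_t:=\int_0^{\zeta_t}f_t(r)\,dr=O(1).$$

The function $f_t$ is $1$-Lipschitz and $f_t(\zeta_t)=\pi_t$. Hence

$$\Delta G_t=\pi_t\Delta\zeta_t+O(1/K)+\int_0^{\zeta_{t-1}}\Delta f_t(r)\,dr.\tag{17}$$

Replacing $Z_{t-1}$ by $Z_t$ changes $f_{t-1}(r)$ by at most $\Delta Z_t$. Then replacing $Q_{t-1}$ by $Q_t$ moves the value toward $0$ without changing its sign. Therefore

$$|\Delta f_t(r)|\le|f_{t-1}(r)|-|f_t(r)|+2\Delta Z_t .$$

By telescoping and (14), $\sum|\Delta f_t(r)|=O(1)$ uniformly in $r$. All the intervals of integration in (17) lie in $[-2,2]$, so summing (17) proves the claim.

*Step 4: The outcome of a block.* Summing (15) and using (16) and Step 3, we find that for $K<k\le m$,

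$$E_k=E_K+\gamma\sum_{t=K+1}^k\frac{E_t}t+O(\eta),\qquad\gamma:=\lambda(\tau-1)-\frac12 .$$

Thus $\gamma=-\frac12$ if $E_K\ge1$, and $\gamma=\frac14$ otherwise. The sequence $E_K(k/K)^\gamma$ satisfies the same relation. Let $e$ be the largest absolute difference between the two sequences on $(K,m]$. Since $|\gamma|\sum_{t=K+1}^{2K}1/t\le\frac12$, we have $e\le e/2+O(\eta)$. Consequently,

$$E_m=E_K(m/K)^\gamma+O(\eta).$$

The main term lies in $[\frac12,2]$, and for $m=2K$ it lies in $[2^{-3/4},2^{1/2}]$. For small $\eta$ we conclude that $E_m\in[\frac14,4]$, which closes the induction on $m$. We also get $E_{2K}\in[\frac12,2]$, so (12) holds at $2K$.

On the block we now have $|\zeta_t|\le2$, and hence $|\zeta_t|\ge\zeta_t^2/2$. For small $\eta$, (14) and (16) give

$$Z_{2K}-Z_K\ge\lambda\rho\Big(\frac14\sum_{t=K+1}^{2K}\frac{E_t}t-O(\eta)\Big)\ge\lambda\rho\Big(\frac1{32}-O(\eta)\Big)\ge\frac\rho{64}.$$

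*Step 5: Initialization.* First take $\rho=0$. For $k\le K_0$, the map $(\zeta_{k-1},w_{k-1})\mapsto(\zeta_k,w_k)$ is linear, with inverse

$$w_{k-1}=w_k-\zeta_k,\qquad\zeta_{k-1}=\frac{k\zeta_k+\lambda w_{k-1}}{k-\lambda}.$$

Thus $\zeta_0\ne0$ implies $E_{K_0}>0$, and we scale $\zeta_0$ so that $E_{K_0}=\frac32$. Five applications of the inverse give $E_t=\frac32+O(K_0^{-1/2})$ for $K_0-5\le t\le K_0$.

Fix $K_0$ so large that these six values lie in $(1,2)$ and that $\eta\le2K_0^{-1/2}$ suffices for Step 4. This also fixes $\zeta_0$. The parameter $\rho$ enters the first $K_0$ steps of $(\zeta_k,w_k)$ only through the terms $\rho\pi_k$, which have size at most $\rho$. We can therefore fix $\rho\in(0,K_0^{-1/2}]$ so small that the six values remain in $(1,2)$.

Now (12) holds for the first block, and hence for all blocks. For $k\ge K_0$ it follows that $|\zeta_k|\le2$ and

$$P_k\ge Z_{K_0}-2\rho+\frac\rho{64}\lfloor\log_2(k/K_0)\rfloor .$$

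This proves the lemma. ∎

*Proof of Theorem 2.* Let $\delta_1:=\frac12$ and $\delta_{j+1}:=\delta_j^3$. Choose even integers $k_1<k_2<\cdots$ growing so fast that $\omega_{k_j}\le\delta_j^6$ and that $\epsilon_j:=(\log k_j)/k_j$ satisfies $\epsilon_1\le\frac14$ and $\epsilon_{j+1}\le\epsilon_j/2$. Define

$$h(r):=\sum_{j\ge1}\epsilon_j\,(r-\delta_{j+1})_+^2 .$$

Since $2\sum_j\epsilon_j\le1$, this function meets the requirements of Section IV-A. It also satisfies

$$h(\delta_j)\le\delta_j^2\sum_{l\ge j}\epsilon_l\le\epsilon_j,\qquad h(2\delta_j^3)\ge\epsilon_j\delta_j^6.\tag{18}$$

Take the game, initial point and delays from Lemma C.1. The positive constants $C_1$, $C_2$ and $c_1$ below do not depend on $j$.

By (5) and (11) with $\alpha=\beta=0$, we have $V_k(x)\le C_1\log k$ for all $k\ge2$ and $x\in\mathcal X$. Take $k=k_j$ and $x=(0,0,1-\delta_j)$. Applying (1) at $x_*$ gives $\psi^*(z_k)\ge Q_k-\frac12$. Since $\Phi\ge0$ and $\psi\ge0$, definition (4) yields

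$$\delta_jQ_{k_j}\le C_1\log k_j+k_jh(\delta_j)+\tfrac12\le C_2\log k_j .$$

Let $j$ be large and $k_j/2<k\le k_j$. Lemma C.1 and $Q_k\le Q_{k_j}$ imply $P_k\ge c_1\delta_jQ_k$. The $q$-coordinate of $v_k$ is therefore at most

$$(1+c_1^2\delta_j^2)^{-1/2}\le1-4\delta_j^3 .$$

The point $y_{k_j}$ is the average of $v_1,\dots,v_{k_j}$, all of whose $q$-coordinates are at most $1$. Its own $q$-coordinate is thus at most $1-2\delta_j^3$. By (18),

$$\Phi(y_{k_j})-\Phi(x_*)\ge h(2\delta_j^3)\ge\epsilon_j\delta_j^6\ge\omega_{k_j}\frac{\log k_j}{k_j}$$

for all large $j$. ∎
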